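# Asynchronous Dual Proximal Gradient with Silent Idle Nodes: An Exact Threshold and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how often the nodes of a network must work in order to minimize, through the dual, a sum of private costs $f_i+g_i$. Each $f_i$ is $\sigma_i$-strongly convex, each $g_i$ is convex, and both may be non-smooth. In the node-based algorithm of Notarnicola and Notarstefano, a wake-up makes every neighbor solve a local problem and transmit. We give two algorithms in which only the awake node does so. We assume a solvable dual, exponential timers of rates $\nu_i$, instantaneous messages, and clocks of equal speed.

For the first algorithm, which has constant link weights $w_{ij}$, we find the exact threshold on every connected graph. Proximal step-sizes that make the expected dual error vanish on all instances exist if and only if $\sum_jw_{ij}<\sigma_i\nu_i$ at every node, and the rate is then $O(1/t)$. The second algorithm also needs a common time origin and has rate $O(1/t^2)$. On a class of instances with bounded initial distance and error, in unrestricted dimension, its dual error is optimal up to a universal constant among methods that solve as many local problems at each node.

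## I. Introduction

Dual methods let a network handle non-smooth costs and private constraints by means of local minimizations. These minimizations, and the transmissions that follow them, are the expensive operations. It is therefore natural to ask how few of them an asynchronous algorithm needs.

In [1] a dual proximal gradient algorithm driven by local timers is proposed. To make each wake-up an exact block-coordinate step, every idle neighbor of the awake node solves its local problem again and broadcasts the result. With unit-rate timers, a node of degree $k$ thus works $k+1$ times per unit time. The analysis in [2] gives this algorithm an $O(1/t)$ rate, and block-coordinate steps are accelerated in [3]. In the edge-based dual methods of [4]–[6], each update uses current values from both endpoints.

In [7] dual ascent is shown to tolerate outdated values, under a sufficient step-size condition that involves a bound on the delays. Exponential timers provide no such bound. In [8] a randomized primal-dual method with local step-sizes is given. Continuous-time dynamics driven by the last broadcast values are studied in [9]–[11], with sufficient conditions on sampling periods or triggering rules. For linear systems with renewal sampling, mean-square stability is characterized in [12] by criteria that involve the whole system.

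The paper makes two contributions. First, we determine exactly when constant step-sizes work with silent idle nodes. Each multiplier integrates, with weight $w_{ij}$, the difference between the last values broadcast by its endpoints. Convergence in expectation on all instances is possible if and only if $\sum_jw_{ij}<\sigma_i\nu_i$ for all $i$ (Theorems 5.3 and 5.4). No eigenvalue of the graph and no delay bound appears. On bipartite graphs with equal rates and equal ratios $\sum_jw_{ij}/\sigma_i$, the synchronous iteration needs the same condition, so random staleness does not reduce the admissible weights.

Second, we determine what any dual method can achieve with a given rate of local minimizations at each node. We give an accelerated algorithm with silent idle nodes (Theorem 5.6) and a matching lower bound on the dual error in high dimension (Theorem 5.7 and Corollary 6.1). For equal moduli, the $O(1/t)$ guarantee of the algorithm in [1] can then be kept, up to a constant, with at most $2n$ minimizations per unit time in the whole network. That algorithm uses $n+2|\mathcal E|$. The idle work cannot always be dropped for free: the center of a star must work at rate $\Omega(\sqrt n)$ to keep the guarantee (Corollary 6.2).

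Our algorithms relate to finite-sum optimization as follows. The first can be read as a continuous-time stochastic average gradient method on the dual. The step-size in [13] corresponds to one sixteenth of our threshold, and a larger sufficient range is given in [14].

The second combines the flow in [15], Poisson updates as in [5], and the proximal coupling of [3]. It corrects stale gradients as in [16]–[18], but with twice the unbiased correction. The excess acts like the Hessian damping of [19]. The accelerated bounds in [17], [18] need a strongly convex dual or control the primal error. Accelerated bounds on what is here the dual cost use common snapshots in [20], and lose powers of the number of components for the table-based method in [21]. We bound the dual cost at the current iterate, with one minimization per wake-up and arbitrary unequal rates. The hard function in the lower bound is a standard one [22], [23]. What is new there is that it can be matched on every weighted graph.

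Section II describes the problem and the network, and Section III the dual. Section IV presents the algorithms, and Section V analyzes them and proves the lower bounds. Section VI compares the resulting costs with those of [1].

*Notation.* We write $\varphi^*$ for the conjugate of $\varphi$ and $I_X$ for the indicator function of $X$. We set $\operatorname{prox}_{\eta\varphi}(a)=\arg\min_p\{\varphi(p)+\|p-a\|^2/(2\eta)\}$. A superscript $+$ marks a value just after a wake-up.

## II. Problem set-up and network model

The nodes of a connected undirected graph $(\{1,\dots,n\},\mathcal E)$, $n\ge2$, have to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big).\tag{1}$$

All functions are proper, closed and convex, and $f_i$ is strongly convex with modulus $\sigma_i>0$. The neighbors of $i$ form the set $\mathcal N_i$. Sums over $\mathcal E$ count each edge once. Time $t\ge0$ is continuous, and the following assumptions hold throughout.

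**Assumption 2.1 (Timers).** Node $i$ wakes up at the points of a Poisson process of rate $\nu_i>0$. These processes are independent.

**Assumption 2.2 (Communication).** A broadcast reaches all neighbors without delay or loss. The local clocks run at the same speed.

The timers of [1] are those with equal rates.

## III. Dual problem and reference guarantee

We use the dual problem of [1]. It depends on the two multipliers of an edge only through their difference, which we denote by $\lambda_{ij}=-\lambda_{ji}$. With $y=(\lambda,\mu)$, it consists in minimizing

$$\Gamma(y)=\sum_i\big(f_i^*(u_i)+g_i^*(\mu_i)\big),\qquad u_i=u_i(y)=-\sum_{j\in\mathcal N_i}\lambda_{ij}-\mu_i .$$

The gradient of $f_i^*$ is $1/\sigma_i$-Lipschitz. Evaluating it is a *local minimization*:

$$x_i=x_i(y)=\nabla f_i^*(u_i)=\arg\min_x\{f_i(x)-\langle u_i,x\rangle\}.$$

An *instance* consists of a dimension $d$, functions as in (1) for which $\Gamma$ has a minimizer $y^\star$, and an initial point $y_0$ with $\Gamma(y_0)<\infty$. A minimizer exists, for example, when the relative interiors of all the domains have a common point.

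Given link weights $w_{ij}=w_{ji}>0$ and node weights $\beta_i>0$, define

$$w_i=\sum_{j\in\mathcal N_i}w_{ij},\qquad \ell_i=\frac{w_i}{\sigma_i},\qquad \kappa_i=\frac{w_i+\beta_i}{\sigma_i},\qquad \|y\|_w^2=\sum_{\mathcal E}\frac{\|\lambda_{ij}\|^2}{w_{ij}}+\sum_i\frac{\|\mu_i\|^2}{\beta_i}.$$

We call $\ell_i$ the *load* of node $i$. We write $\Gamma^\star=\Gamma(y^\star)$ and $\Gamma_0=\Gamma(y_0)-\Gamma^\star$, and let $R$ be any upper bound on $\|y_0-y^\star\|_w$.

As a reference, consider the node-based algorithm of [1] with unit-rate timers and step-sizes $\alpha_i$. We take these step-sizes and the associated weights to be

$$\frac1{\alpha_i}=\frac{|\mathcal N_i|+1}{\sigma_i}+\max_{j\in\mathcal N_i}\frac1{\sigma_j},\qquad w_{ij}=\alpha_i+\alpha_j,\qquad\beta_i=\alpha_i.\tag{2}$$

By Cauchy–Schwarz, $1/\alpha_i$ is a Lipschitz constant for the gradient block of node $i$. Then [2, Theorem 1] bounds the expected dual error after $k$ wake-ups by $\frac n{n+k}(\Gamma_0+R^2/2)$. At time $t$, $k$ is Poisson with mean $nt$, so

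$$\mathbb E\,\Gamma(y(t))-\Gamma^\star\le\frac{\Gamma_0+R^2/2}{t}.\tag{3}$$

**Remark 3.1.** The block constant stated in [1] is too small at nodes of high degree, which is why we use (2). When all $f_j=\|\cdot\|^2/2$, that constant is $\sqrt{1+4|\mathcal N_i|}$, whereas the block Hessian has an eigenvalue of at least $|\mathcal N_i|+1$. $\square$

## IV. Dual proximal algorithms with silent idle nodes

In both algorithms, $\hat x_i$ denotes the last vector broadcast by node $i$. At time $0$ every node computes and broadcasts $\hat x_i=x_i(y_0)$. Afterwards, a wake-up costs one local minimization, one proximal step, and the broadcast of one vector of $\mathbb R^d$. The proximal operator of $g_i^*$ is obtained from that of $g_i$ by Moreau's identity.

### A. Algorithm with constant step-sizes

Each multiplier moves at a velocity set by the last broadcasts of its endpoints. An awake node refreshes its primal variable and takes a proximal step on $\mu_i$.

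> **Algorithm 1** (node $i$)
>
> **States:** $\hat x_i$, $\mu_i$, and $\lambda_{ij},\hat x_j$ for $j\in\mathcal N_i$. Set $\eta_i=\beta_i/\nu_i$.
>
> **IDLE:** record incoming broadcasts and let $\dot\lambda_{ij}=w_{ij}(\hat x_i-\hat x_j)$.
>
> **AWAKE:** compute $x_i=\nabla f_i^*(u_i)$, broadcast $\hat x_i^+=x_i$, and set
> $$\mu_i^+=\operatorname{prox}_{\eta_ig_i^*}(\mu_i+\eta_ix_i).$$

### B. Accelerated algorithm

Fix constants and a shifted time

$$K\ge\max_i\frac{\kappa_i}{\nu_i^2},\qquad c=\frac1{16K},\qquad t_0\ge\frac2{\min_i\nu_i},\qquad s=t+t_0.\tag{4}$$

The algorithm keeps a second dual vector $z=(\xi,\zeta)$, with $\xi_{ij}=-\xi_{ji}$ and $z(0)=y_0$.

> **Algorithm 2** (node $i$)
>
> **States:** those of Algorithm 1, $\zeta_i$, and $\xi_{ij}$ for $j\in\mathcal N_i$.
>
> **IDLE:** record incoming broadcasts and let
> $$\dot\xi_{ij}=csw_{ij}(\hat x_i-\hat x_j),\qquad\dot\lambda_{ij}=\tfrac2s(\xi_{ij}-\lambda_{ij}),\qquad\dot\mu_i=\tfrac2s(\zeta_i-\mu_i).$$
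>
> **AWAKE:** compute $x_i=\nabla f_i^*(u_i)$ and $e_i=x_i-\hat x_i$, and broadcast $\hat x_i^+=x_i$. With $\eta_i=cs\beta_i/\nu_i$ and $\theta_i=2/(\nu_is)$, set
> $$\zeta_i^+=\operatorname{prox}_{\eta_ig_i^*}\big(\zeta_i+\eta_i(x_i+e_i)\big),\qquad\mu_i^+=\mu_i+\theta_i(\zeta_i^+-\zeta_i),$$
> $$\xi_{ij}^+=\xi_{ij}+\frac{2cs}{\nu_i}w_{ij}e_i\qquad(j\in\mathcal N_i).$$
> Each neighbor $j$ recovers $e_i$ from the broadcast and updates its copy $\xi_{ji}$.

**Remark 4.1.** The idle equations have closed-form solutions between broadcasts, so they require only vector arithmetic. Algorithm 1 uses only elapsed times. Algorithm 2 also requires the nodes to share $s$ and $c$, and to know the rates of their neighbors. $\square$

## V. Analysis and lower bounds

### A. Preliminaries

**Lemma 5.1 (Normalization).** In analyzing either algorithm, we may assume that $y^\star=0$, that the solution of (1) is $x^\star=0$, and that $f_i,f_i^*,g_i^*$ are nonnegative and vanish at $0$. In particular, $\Gamma^\star=0$.

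*Proof.* Optimality in $\lambda$ and connectedness show that all $x_i(y^\star)$ equal one point $x^\star$. Optimality in $\mu$ gives $x^\star\in\partial g_i^*(\mu_i^\star)$. Since $\sum_i(u_i+\mu_i)=0$ for every $y$, the point $x^\star$ solves (1). Replace $f_i^*$ and $g_i^*$ by

$$f_i^*(u_i^\star+\cdot)-f_i^*(u_i^\star)-\langle x^\star,\cdot\rangle,\qquad g_i^*(\mu_i^\star+\cdot)-g_i^*(\mu_i^\star)-\langle x^\star,\cdot\rangle .$$

These functions, and hence their conjugates, are nonnegative and vanish at $0$. The new dual cost is $\Gamma(y^\star+\cdot)-\Gamma^\star$. The new trajectories are $y-y^\star$, $z-y^\star$ and $\hat x_i-x^\star$. ∎

We measure the staleness of node $i$ by $e_i=x_i-\hat x_i$ and by the Fenchel–Young gap

$$b_i=f_i^*(u_i)+f_i(\hat x_i)-\langle u_i,\hat x_i\rangle .$$

Neither is changed by the normalization. The function $f_i-\langle u_i,\cdot\rangle$ is $\sigma_i$-strongly convex with minimizer $x_i$. Evaluating it at $\hat x_i$ and at $0$ gives the first two inequalities below, and the third follows from them:

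$$b_i\ge\frac{\sigma_i}2\|e_i\|^2,\qquad f_i^*(u_i)\ge\frac{\sigma_i}2\|x_i\|^2,\qquad\sum_i\sigma_i\|\hat x_i\|^2\le4\Big(\Gamma+\sum_ib_i\Big).\tag{5}$$

Between wake-ups, $\dot b_i=\langle e_i,\dot u_i\rangle$. A wake-up of $i$ leaves $u_j$ and $b_j$ unchanged for $j\ne i$. If it adds $a$ to $\mu_i$, then

$$b_i^+=f_i^*(u_i-a)-f_i^*(u_i)+\langle x_i,a\rangle\le\frac{\|a\|^2}{2\sigma_i}.\tag{6}$$

For a function $U$ of time and state, let $\dot U$ be its derivative between wake-ups, and let $U^{+,i}$ be its value if $i$ were to wake up now. Define the drift

$$\mathcal AU=\dot U+\sum_i\nu_i(U^{+,i}-U).$$

By Dynkin's formula, $U(t)-\int_0^t\mathcal AU$ is a martingale for every $U$ used below. To check integrability, note that on a bounded time interval the flows are linear with bounded coefficients, and the wake-ups are uniformly Lipschitz maps fixing the origin. Moreover,

$$f_i^*(u)\le\frac{\|u\|^2}{2\sigma_i},\qquad f_i(x_i)\le\langle u_i,x_i\rangle,\qquad g_i^*\big(\operatorname{prox}_{\eta g_i^*}(a)\big)\le\frac{\|a\|^2}{2\eta}.$$

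All quantities are therefore at most $C^{1+k}$ for some constant $C$, where $k$ is the Poisson number of wake-ups. This bound is integrable.

### B. The exact threshold for Algorithm 1

Let

$$Q=\sum_{\mathcal E}w_{ij}\|\hat x_i-\hat x_j\|^2,\qquad V=\frac Q2+\sum_i\nu_ib_i .$$

Weighting each gap by its own timer rate cancels all the terms that couple different nodes.

**Lemma 5.2.** Along Algorithm 1,

$$\mathcal AV=\sum_i\nu_i\Big(\frac{w_i}2\|e_i\|^2-\nu_ib_i+\nu_ib_i^+\Big).\tag{7}$$

*Proof.* Put $r_i=\sum_jw_{ij}(\hat x_i-\hat x_j)$. Between wake-ups, $Q$ is constant and $\dot u_i=-r_i$, so $\dot V=-\sum_i\nu_i\langle e_i,r_i\rangle$. A wake-up of $i$ changes $V$ by

$$\langle e_i,r_i\rangle+\frac{w_i}2\|e_i\|^2+\nu_i(b_i^+-b_i).$$

Multiply by $\nu_i$, sum over $i$, and add $\dot V$. ∎

**Theorem 5.3 (Below the threshold).** Let $\delta>0$ satisfy $\ell_i+\delta\le\nu_i$ and $\beta_i\le\delta\sigma_i/2$ for all $i$. On every instance, Algorithm 1 satisfies, for all $t>0$,

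$$\mathbb E\,\Gamma(y(t))-\Gamma^\star\le\frac{C_0}t,\qquad\sum_i\sigma_i\,\mathbb E\|\hat x_i(t)-x^\star\|^2\le\frac{4C_0}t,$$

where

$$C_0=R^2+\frac{3\Gamma_0}\delta+\frac{2Q(0)}{\delta^2}.$$

Both errors also tend to zero almost surely. If all $g_i$ are zero, then in addition $\mathbb E\,Q(t)\le8C_0/t^2$.

*Proof.* We normalize as in Lemma 5.1. We first find a supermartingale that dominates the errors, and then bound its time integral.

**A supermartingale.** Let $m_i=\mu_i^+-\mu_i$. The proximal step gives

$$x_i-m_i/\eta_i\in\partial g_i^*(\mu_i^+).\tag{8}$$

Hence

$$P_i:=\langle x_i,m_i\rangle+g_i^*(\mu_i)-g_i^*(\mu_i^+)\ge\|m_i\|^2/\eta_i .$$

By (6), $\nu_ib_i^+\le\beta_iP_i/(2\sigma_i)\le\delta P_i/4$. By (5), $w_i\|e_i\|^2/2\le\ell_ib_i$. Thus (7) yields

$$\mathcal AV\le-\delta\sum_i\nu_ib_i+\frac\delta4\sum_i\nu_iP_i .$$

Next consider

$$H=\Gamma-\sum_ib_i=\sum_i\big(\langle u_i,\hat x_i\rangle-f_i(\hat x_i)+g_i^*(\mu_i)\big).$$

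We have $\dot H=-Q$, and a wake-up of $i$ changes $H$ by $b_i-P_i$. Therefore $W=H+2V/\delta$ satisfies

$$\mathcal AW\le-Q-\sum_i\nu_ib_i-\frac12\sum_i\nu_iP_i\le-V.\tag{9}$$

Since $\nu_i\ge\delta$ and $b_i(0)=0$,

$$W\ge\Gamma+\sum_ib_i\ge0,\qquad W(0)=\Gamma_0+Q(0)/\delta.\tag{10}$$

**The time integral.** Define

$$Z=\frac12\|y\|_w^2+\sum_i\frac{g_i^*(\mu_i)-\langle\hat x_i,\mu_i\rangle}{\nu_i}.$$

Between wake-ups, $\dot Z=-\sum_i\langle u_i+\mu_i,\hat x_i\rangle$. By (8) and $g_i^*(0)=0$,

$$\frac{\nu_i}{2\beta_i}\big(\|\mu_i^+\|^2-\|\mu_i\|^2\big)\le\frac{\langle m_i,\mu_i^+\rangle}{\eta_i}\le\langle x_i,\mu_i^+\rangle-g_i^*(\mu_i^+).$$

Consequently $\nu_i(Z^{+,i}-Z)\le\langle\hat x_i,\mu_i\rangle-g_i^*(\mu_i)$. Since $f_i\ge0$,

$$\mathcal AZ\le-\sum_i\big(\langle u_i,\hat x_i\rangle+g_i^*(\mu_i)\big)\le-H.\tag{11}$$

Young's inequality and $\beta_i/\nu_i^2\le\sigma_i/(2\delta)$ give

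$$\frac{|\langle\hat x_i,\mu_i\rangle|}{\nu_i}\le\frac{\|\mu_i\|^2}{2\beta_i}+\frac{\sigma_i\|\hat x_i\|^2}{4\delta}.$$

With (5) and (10), this implies $Z\ge-W/\delta$. As $\hat x_i(0)=x_i(0)$, it also implies $Z(0)\le R^2+\Gamma_0/\delta$.

Thus $Z+2W/\delta$ is nonnegative and initially at most $C_0$. By (9) and (11), its drift is at most $-W$. Since $\mathbb EW$ is nonincreasing,

$$t\,\mathbb EW(t)\le\int_0^t\mathbb EW\le C_0 .$$

The two error bounds follow from (5) and (10). The nonnegative supermartingale $W$ converges almost surely, and its limit is zero by Fatou's lemma.

If all $g_i$ are zero, then $\mu\equiv0$ and $b_i^+=0$, so $\mathcal AV\le0$ by (7). Then (9) gives

$$\frac t2\,\mathbb EV(t)\le\int_{t/2}^t\mathbb EV\le\mathbb EW(t/2)\le\frac{2C_0}t,$$

and $Q\le2V$ completes the proof. ∎

The same identity shows that the condition cannot be relaxed at any node.

**Theorem 5.4 (At and above the threshold).** Suppose that $\ell_i\ge\nu_i$ for some $i$. There is an instance with $d=1$ on which, for every choice of the $\beta_j$, the expected dual error of Algorithm 1 does not tend to zero. If $\ell_i\ge6\nu_i$, then on this instance $|\hat x_i(t)|\to\infty$ almost surely.

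*Proof.* Take $f_i(x)=\sigma_i(x-1)^2/2$, $f_j=I_{\{0\}}$ for $j\ne i$, all $g_j=0$, and $y_0=0$. For $j\ne i$ we have $x_j=\hat x_j=0$ and $b_j=0$. Moreover,

$$\Gamma-\Gamma^\star=\frac{\sigma_i}2x_i^2,\qquad b_i=\frac{\sigma_i}2e_i^2,\qquad b_i^+=0,\qquad V=\frac{w_i}2\hat x_i^2+\frac{\nu_i\sigma_i}2e_i^2 .$$

Identity (7) becomes $\mathcal AV=\nu_i(\ell_i-\nu_i)b_i\ge0$, so $\mathbb EV(t)\ge w_i/2$ for all $t$. On the other hand,

$$\frac d{dt}\mathbb E\hat x_i^2=\nu_i\big(\mathbb Ex_i^2-\mathbb E\hat x_i^2\big).$$

If the expected dual error tended to zero, then so would $\mathbb Ex_i^2$, $\mathbb E\hat x_i^2$ and $\mathbb EV$, a contradiction.

For the last claim, put $a=\ell_i/\nu_i$. Successive wake-ups of $i$ multiply $\hat x_i$ by independent copies of $1-aT$, where $T$ is a unit exponential variable. Its density is at most one, so

$$\mathbb E\log|1-aT|\ge\log a+\int_{-1/2}^{1/2}\log|\tau|\,d\tau=\log(a/2)-1.$$

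This is positive for $a\ge6$, and the strong law of large numbers gives the claim. ∎

**Remark 5.5.** We add three observations on the threshold.

1. If $\ell_j\ge\nu_j$ at every node, the same argument shows that the expected error fails to vanish on every averaging problem $f_j=\sigma_j(x-a_j)^2/2$, $g_j=0$, $y_0=0$, with non-constant data.
2. The threshold also limits probability bounds that are uniform in the network size. Take a star with $f=I_{\{0\}}$ at the center and $k$ leaves, each a copy of node $i$ above. The leaves evolve independently, and $R^2,\Gamma_0,Q(0)$ are proportional to $k$. By the law of large numbers, there are $a>0$ and arbitrarily large $t$ for which $\Pr(\Gamma(y(t))-\Gamma^\star\ge a\Gamma_0)\to1$ as $k\to\infty$.
3. Suppose instead that all nodes wake up together every $1/\nu$ time units, on a bipartite graph with common load $\ell$. In the averaging problem, each round multiplies the $\pm1$ vector of the bipartition by $1-2\ell/\nu$. So the synchronous iteration also needs $\ell<\nu$. $\square$

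### C. Analysis of the accelerated algorithm

**Theorem 5.6.** Let (4) hold. On every instance, Algorithm 2 satisfies, for all $t\ge0$,

$$\mathbb E\,\Gamma(y(t))-\Gamma^\star\le\frac{4t_0^2\,\Gamma_0+19KR^2}{(t+t_0)^2}.$$

The error $\sum_i\sigma_i\mathbb E\|\hat x_i(t)-x^\star\|^2$ is at most four times this bound.

*Proof.* Normalize as in Lemma 5.1. Following the idea in [3], we track an upper bound $G_i$ on $g_i^*(\mu_i)$. It is defined by

$$G_i(0)=g_i^*(\mu_i(0)),\qquad\dot G_i=\tfrac2s\big(g_i^*(\zeta_i)-G_i\big),\qquad G_i^+=G_i+\theta_i\big(g_i^*(\zeta_i^+)-g_i^*(\zeta_i)\big).$$

The pair $(\mu_i,G_i)$ is a convex combination of the values taken so far by $(\zeta_i,g_i^*(\zeta_i))$, with weight at least $\theta_i$ on the current one. Indeed, this weight is initially $1\ge\theta_i$. Between wake-ups it does not decrease, while $\theta_i$ decreases. A wake-up moves weight $\theta_i$ from the current value to the new one. By convexity, $G_i\ge g_i^*(\mu_i)$.

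Let $U=U_1+U_2+U_3$, where

$$U_1=\frac{s^2}2\sum_i\big(f_i^*(u_i)+G_i+b_i\big),\qquad U_2=\frac{\|z\|_w^2}{2c},\qquad U_3=\sum_i\Big(\frac s{\nu_i}+\frac1{\nu_i^2}\Big)f_i(\hat x_i).$$

We show that $\mathcal AU\le0$. Put

$$v_i=u_i(z),\qquad q_i=x_i+e_i=\hat x_i+2e_i,\qquad m_i=\zeta_i^+-\zeta_i .$$

Each drift is a sum over nodes. We compute the term of node $i$ and omit the index $i$.

**Drift of $U_1$.** We have $\dot u=\frac2s(v-u)$. The identity $\langle u,x\rangle=f^*(u)+f(x)$ and the definition of $b$ give

$$\langle q,u\rangle=f^*(u)+b+2f(x)-f(\hat x).$$

The flow therefore contributes

$$s\big[f^*(u)+b+\langle q,v-u\rangle+g^*(\zeta)\big]=s\big[\langle q,v\rangle+g^*(\zeta)-2f(x)+f(\hat x)\big].\tag{12}$$

By (6), $f^*(u^+)-f^*(u)=b^+-\theta\langle x,m\rangle$ and $b^+\le\theta^2\|m\|^2/(2\sigma)$. Since $\nu s^2\theta/2=s$, the wake-ups contribute at most

$$s\big[g^*(\zeta^+)-g^*(\zeta)-\langle x,m\rangle\big]+\frac{2\|m\|^2}{\nu\sigma}-\frac{\nu s^2}2b.\tag{13}$$

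**Drift of $U_2$.** Since $\sum_j\xi_{ij}=-v-\zeta$, the flow and the jumps of $\xi$ together contribute

$$-s\langle q,v+\zeta\rangle+\frac{2cs^2w}\nu\|e\|^2.\tag{14}$$

The proximal step gives $q-m/\eta\in\partial g^*(\zeta^+)$, and $g^*(0)=0$. Hence the jumps of $\zeta$ contribute

$$\frac\nu{c\beta}\Big(\langle m,\zeta^+\rangle-\frac{\|m\|^2}2\Big)\le s\big[\langle q,\zeta^+\rangle-g^*(\zeta^+)\big]-\frac{\nu\|m\|^2}{2c\beta}.\tag{15}$$

**Drift of $U_3$.** This equals

$$\frac{f(\hat x)}\nu+\Big(s+\frac1\nu\Big)\big(f(x)-f(\hat x)\big)=s\big(f(x)-f(\hat x)\big)+\frac{f(x)}\nu.\tag{16}$$

Add (12)–(16) and use $b\ge\sigma\|e\|^2/2$. The term of node $i$ in $\mathcal AU$ is at most

$$-\Big(s-\frac1\nu\Big)f(x)+s\langle e,m\rangle-s^2\Big(\frac{\nu\sigma}4-\frac{2cw}\nu\Big)\|e\|^2-\Big(\frac\nu{2c\beta}-\frac2{\nu\sigma}\Big)\|m\|^2 .$$

By (4), $s\ge1/\nu$ and $c(w+\beta)\le\sigma\nu^2/16$. The expression is thus at most

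$$s\langle e,m\rangle-\frac{\nu\sigma s^2}8\|e\|^2-\frac2{\nu\sigma}\|m\|^2\le0 .$$

**Initial value.** We have $U_1(0)=t_0^2\Gamma_0/2$ and $U_2(0)\le8KR^2$. At time $0$, Cauchy–Schwarz gives

$$\|u_i\|^2\le\sigma_i\kappa_i\Big(\sum_{j\in\mathcal N_i}\frac{\|\lambda_{ij}\|^2}{w_{ij}}+\frac{\|\mu_i\|^2}{\beta_i}\Big),\qquad\text{so}\qquad\sum_i\frac{\|u_i\|^2}{2\sigma_i\nu_i^2}\le KR^2 .$$

Using $1/\nu_i\le t_0/2$, $f_i(x_i)\le\langle u_i,x_i\rangle$ and (5), we obtain

$$U_3(0)\le\frac32\sum_i\Big(\frac{t_0^2\sigma_i}2\|x_i\|^2+\frac{\|u_i\|^2}{2\sigma_i\nu_i^2}\Big)\le\frac32\big(t_0^2\Gamma_0+KR^2\big).$$

Hence $\mathbb EU(t)\le2t_0^2\Gamma_0+\frac{19}2KR^2$. Since $U\ge\frac{s^2}2(\Gamma+\sum_ib_i)$, the first claim follows, and (5) gives the second. ∎

### D. A lower bound for all dual methods

By a *dual method* we mean an algorithm, defined in every dimension, that outputs a dual point and learns about each $f_i$ only through local minimizations. Each of these returns $f_i^*$ and $\nabla f_i^*$ at a point chosen by the algorithm. The method may be randomized and centralized, and may know all the $g_i$.

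**Theorem 5.7.** Fix the graph, the moduli, the weights, a node $i$, and numbers $M\ge1$ and $R>0$. Set

$$\varepsilon=\frac{\kappa_iR^2}{3200M^2}.$$

Suppose that a dual method makes, on every instance, at most $M$ local minimizations at node $i$ in expectation. Then there is an instance with $y_0=0$, $\|y^\star\|_w\le R$ and $\Gamma_0\le5\varepsilon$ on which its output $y$ satisfies

$$\Pr\big(\Gamma(y)-\Gamma^\star\ge\varepsilon\big)\ge\frac12 .$$

*Proof.* We use a locally smoothed maximum of affine functions as in [22], with random directions as in [23].

**The function.** Let $N=\lfloor5M\rfloor\ge4M$, $\tau=N^{-3/2}/4$, $\rho=\tau/4$ and $\gamma=\tau/16$. Take $d\ge N+4N^2/\gamma^2$ and a uniformly random orthonormal system $a_1,\dots,a_N$ in $\mathbb R^d$. For $1\le k\le N$, define

$$h_k(u)=\max\Big\{\|u\|-2,\ \max_{j\le k}\big(\langle a_j,u\rangle-j\tau\big)\Big\},\qquad\varphi_k(u)=\min_p\Big\{h_k(p)+\frac{\|p-u\|^2}{2\rho}\Big\}.$$

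The function $h_k$ is convex and $1$-Lipschitz. Hence the minimizing $p$ lies within distance $\rho$ of $u$, and $h_k-\rho/2\le\varphi_k\le h_k$. Also, $\nabla\varphi_k(u)=(u-p)/\rho$ is $1/\rho$-Lipschitz, and $\varphi_k$ has the same minimum and minimizers as $h_k$.

Evaluation at $-N^{-1/2}\sum_ja_j$ gives $\min h_N\le-N^{-1/2}$, so the minimizers have norm at most $2$. Averaging the affine pieces at a minimizer gives $\min h_N\ge-\frac94N^{-1/2}$. Since $h_N(0)\le0$,

$$\varphi_N(0)-\min\varphi_N\le\tfrac94N^{-1/2}.\tag{17}$$

**What a query reveals.** Call $u$ *$k$-good* if $|\langle a_j,u\rangle|\le\gamma\|u\|$ for all $j\ge k$. For such a point, $h_N=h_k$ on the ball of radius $\rho$ around $u$. Indeed, if $\|u\|\le4$, piece $k$ dominates the later pieces on this ball because $8\gamma+2\rho=\tau$. If $\|u\|>4$, the norm piece dominates them because $\gamma\|u\|+\rho\le\|u\|-\rho-2$. Thus $\varphi_N$ and $\varphi_k$ have the same value and gradient at $u$.

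A $k$-good point also satisfies

$$\varphi_N(u)-\min\varphi_N\ge\tfrac12N^{-1/2}.\tag{18}$$

To see this, note that $h_N(u)\ge0$ if $\|u\|\ge2$, and $h_N(u)\ge-2\gamma-N\tau$ otherwise. In both cases $\varphi_N(u)\ge-\frac5{16}N^{-1/2}$.

**The instance.** Let $r=RN\sqrt{\sigma_i\kappa_i}/(5M)$, and define $f_i$ by

$$f_i^*(u)=\frac{\rho r^2}{4\sigma_i}\,\varphi_N(2u/r).$$

This function has a $1/\sigma_i$-Lipschitz gradient, so $f_i$ is $\sigma_i$-strongly convex. Take $f_j=I_{\{0\}}$ for $j\ne i$ and $g_j=I_{\{0\}}$ for all $j$. Then $\Gamma(y)=f_i^*(u_i(y))$.

Let $u^\star$ minimize $f_i^*$, so that $\|u^\star\|\le r$. A dual minimizer is given by

$$\lambda_{ij}^\star=-\frac{w_{ij}u^\star}{\sigma_i\kappa_i},\qquad\mu_i^\star=-\frac{\beta_iu^\star}{\sigma_i\kappa_i},$$

with all other components zero. It satisfies $\|y^\star\|_w^2\le r^2/(\sigma_i\kappa_i)\le R^2$. The scaling turns $\frac12N^{-1/2}$ into $r^2/(128\sigma_iN^2)=\varepsilon$, so (17) gives $\Gamma_0\le5\varepsilon$.

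**The probability estimate.** List the points queried at node $i$, followed by $u_i(y)$ for the output $y$. Rescale them by $2/r$ and keep at most the first $N$. Consider a modified run in which query $k$ is answered using $\varphi_k$ in place of $\varphi_N$.

In that run, point $k$ depends only on $a_1,\dots,a_{k-1}$ and on the randomness of the method. Conditionally on these, each $a_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality and a union bound, point $k$ is $k$-good for every $k$, except with probability at most $N^2/(\gamma^2(d-N))\le1/4$. On that event, by induction, the true run produces the same list.

By Markov's inequality, the true run makes $N$ or more queries with probability at most $M/N\le1/4$. So (18) applies to the output with probability at least $1/2$. This holds on average over $a_1,\dots,a_N$, and hence for some fixed choice of them. ∎

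## VI. Work per node and network examples

The last two theorems determine the optimal order of the dual error for every graph, all weights and all timer rates.

**Corollary 6.1.** Let $K=\max_i\kappa_i/\nu_i^2$, $t_0=2/\min_i\nu_i$ and $t\ge t_0$. Consider the instances, of any dimension, with $\|y_0-y^\star\|_w\le R$ and $\Gamma_0\le KR^2/t_0^2$. Consider the dual methods that make, in expectation, at most $1+\nu_it$ local minimizations at each node $i$. The best worst-case expected dual error lies between

$$\frac{KR^2}{14400\,t^2}\qquad\text{and}\qquad\frac{23KR^2}{t^2},$$

and Algorithm 2 meets the upper bound.

*Proof.* The upper bound follows from Theorem 5.6. For the lower bound, apply Theorem 5.7 at a node attaining $K$, with $M=1+\nu_it\in[\nu_it,\frac32\nu_it]$. Then $5\varepsilon\le KR^2/t_0^2$, so the instance belongs to the class. The expected error is at least $\varepsilon/2\ge KR^2/(14400t^2)$. ∎

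We can now say how much of the work in [1] is needed for a guarantee of the form (3).

**Corollary 6.2.** Use the weights (2), and consider the requirement that, on all instances and for all $t>0$,

$$\mathbb E\,\Gamma(y(t))-\Gamma^\star\le\frac{C(\Gamma_0+R^2)}t.\tag{19}$$

1. Algorithm 2 satisfies (19) with $C=3$ and rates $\nu_i=\max\{1,\sqrt{\kappa_i}\}$. If the moduli are equal, then $\sum_i\nu_i\le2n$.
2. Suppose that a dual method satisfies (19) and makes, in expectation, at most $1+\nu_it$ local minimizations at node $i$ by each time $t$. Then $1+20C\nu_i\ge\sqrt{\kappa_i}/26$.

*Proof.* For the first claim, apply Theorem 5.6 with $K=1$ and $t_0=2$, and use $(t+2)^2\ge8t$. For equal moduli, (2) gives

$$\nu_i\le\max\{1,\kappa_i\}\le1+\sum_{j\in\mathcal N_i}\frac1{|\mathcal N_j|+2},$$

and the right-hand sides sum to at most $2n$.

For the second claim, apply Theorem 5.7 at $t=20C$, with $M=1+20C\nu_i$. Then (19) gives $\varepsilon/2\le(5\varepsilon+R^2)/20$. Hence $\varepsilon\le R^2/5$, which means $M^2\ge\kappa_i/640$. ∎

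The table lists local minimizations per unit time, for equal moduli and the weights (2).

| Node | Algorithm of [1] | Threshold $\ell_i$ of Algorithm 1 | Best dual method for (19), fixed $C\ge3$ |
|---|---|---|---|
| Node of a complete graph | $n$ | $\frac{2(n-1)}{n+1}$ | at most $\sqrt2$ |
| Center of a star | $n$ | $\frac{n-1}3+\frac{n-1}{n+1}$ | $\Theta(\sqrt n)$ |

On the complete graph, all but a fraction $O(1/n)$ of the work can be removed. At the center of a star, Algorithm 1 needs about one third of it, and acceleration reduces it to order $\sqrt n$. In particular, no dual method with unit-rate timers and one minimization per wake-up satisfies (19) on all stars with $C$ independent of $n$.

## VII. Conclusions

We have shown that the asynchronous dual proximal gradient method can be run with idle nodes that neither minimize nor transmit. With constant link weights, convergence in expectation on all instances is possible exactly when every node wakes up at a rate greater than its load. With a common time origin, a rate of order $\max\{1,\sqrt{\kappa_i}\}$ recovers the guarantee (3) up to a constant, and no dual method improves the square-root dependence.

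The general lower bound concerns the dual cost in high dimension, and it counts minimizations rather than messages. We have not located the threshold for almost sure convergence of Algorithm 1 on a fixed graph. Our results place it between $\max_i\ell_i/\nu_i=1$ and $\max_i\ell_i/\nu_i=6$.
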